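# The Number of Local Searches in Non-monotonic Multilevel Single Linkage: an Exact Test for Large Tolerances and Sharp Orders for Small Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locatelli proved that Non-monotonic Multilevel Single Linkage (NM MLSL) starts a finite expected number of local searches when a constant σ in its critical distance is big enough. We determine how big it must be. The feasible region is any convex body of dimension $d\ge2$. The objective is $L$-Lipschitz, with finitely many minimum sets, which attract the local search and meet every component of every level set. Let the critical distance $\alpha_k$ decrease regularly to zero, and let the tolerance $\beta_k\to0$ be at least $b_0L\alpha_k$, where $b_0$ depends only on the region. Then the expected number of searches is finite if and only if an explicit series, independent of the objective, converges. On a box this means $\sigma>2^{d-1}/d$, with equality allowed exactly when $d\ge4$. For $\beta_k=bL\alpha_k$ the worst-case critical σ has order $\max\{1,b^{1-d}\}$, and on a box we find its asymptotic constant as $b\to0$.

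**Key words:** Multilevel single linkage, Multistart algorithms, Non-monotonic sequences, Random geometric graphs.

## 1. Multistart algorithms and the number of local searches

Consider the problem
$$\min_{x\in X}f(x),\qquad X\subset\mathbb R^d .$$
A Multistart algorithm samples points from $X$ and applies a local search procedure $LS$ to some of them. Two properties are expected of the rule that selects these points. Every local minimum should be detected with probability one. Moreover, the total number $N$ of local searches should have finite expectation, even when the algorithm runs forever.

We use the following notation:

- $m$ is the Lebesgue measure, and $\mu(\cdot)=m(\cdot\cap X)/m(X)$;
- $B(x,r)$ is the closed Euclidean ball, and $\omega_d$ is the volume of the unit ball of $\mathbb R^d$;
- $K^r$ is the set of points at distance at most $r$ from $K$;
- $c$ and $C$ are positive constants, independent of the iteration, which may change from line to line.

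Rinnooy Kan and Timmer [10, 11] obtained both properties for Multilevel Single Linkage (MLSL). When $k$ points have been sampled, MLSL uses the critical distance $\alpha_k$ given by
$$\omega_d\,\alpha_k^d=\sigma\, m(X)\frac{\log k}{k}.\tag{1}$$
They take $\sigma>4$ and $f\in C^2$ with finitely many stationary points, all in the interior of $X$. Simple Linkage and Random Linkage [5, 6] are later variants which decide only about the newest point. There are also extensions to parallel evaluations [3] and to noisy evaluations [2], both analysed for smooth objectives.

Locatelli [4] dealt with Lipschitz objectives by allowing sequences of sampled points to go uphill by a tolerance $\beta_k$. His main result [4, Theorem 3] is that the resulting algorithm, NM MLSL, has $E[N]<\infty$ if $\alpha_k$ has the form (1), $\beta_k\propto\alpha_k$, and σ is big enough. No value of σ is given, and the value that comes out of the proof grows with the Lipschitz constant $L$.

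The purpose of this paper is to replace that statement with sharp ones, without changing the algorithm. We work in dimension $d\ge 2$, under the assumptions of Section 2. Let
$$I_k=\int_X\bigl(1-\mu(B(x,\alpha_k))\bigr)^{k-1}\,d\mu(x)\tag{2}$$
be the probability that the $k$-th point has no predecessor within distance $\alpha_k$.

**Large tolerances.** Suppose that $\alpha_k$ decreases to $0$, $k\alpha_k^d$ is nondecreasing, and $b_0L\alpha_k\le\beta_k\to0$, where $b_0=b_0(X)$. If $\sum I_k<\infty$, then $E[N]<\infty$. Otherwise $N=\infty$ with probability one (Theorems 3 and 4). For example, with (1) and $\beta_k=\alpha_k\log k$, the critical σ is the same for all admissible objectives, and $L$ need not be known.

**Small tolerances.** The condition
$$k\,\alpha_k\min\{\alpha_k,\beta_k/L\}^{d-1}\ge\sigma_1\log k,\qquad \sigma_1=\sigma_1(X),$$
is sufficient for arbitrary sequences tending to zero (Theorem 1). The corresponding bound in [4, Theorem 2] contains $\beta_k$ to the power $d$. We show that the power $d-1$ is the right one (Corollary 1). On a box, with $\beta_k=bL\alpha_k$ and $b<1/2$, we locate the worst-case critical σ within a factor $1/(1-2b)$ (Theorem 2).

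Part of the analysis draws on the theory of random geometric graphs. The constants $2^{d-1}/d$ and $2-2/d$ in Corollary 2 are the known connectivity constants of a cube and of a smooth body; see Penrose [7] and Penrose and Yang [8]. The technique of classifying components by diameter and comparing them with isolated vertices also comes from that theory [7–9]. Connectivity alone does not settle our question, because the sequences of NM MLSL are confined to level sets of $f$, which may be very thin. Level sets of Lipschitz functions were approximated by graphs in Chazal et al. [1], with an error in level proportional to the covering radius of the sample. Theorem 1 allows tolerances far below that radius.

Section 2 states the assumptions and Section 3 recalls the algorithm. The results are in Section 4, and the longer proofs of lemmas are in the appendices.

## 2. The assumptions

ASSUMPTION 1.

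*a. $f$ is Lipschitz with constant $L>0$;*

*b. $X\subset\mathbb R^d$ is compact and convex, with nonempty interior, and $d\ge2$.*

This assumption is in force throughout. The procedure $LS$ is a measurable map from $X$ to $X$.

DEFINITION 1. *A minimum set is a nonempty compact connected set $A\subseteq X$ on which $f$ has a constant value $f(A)$, such that $f>f(A)$ on $(A^\varepsilon\cap X)\setminus A$ for some $\varepsilon>0$.*

By connectedness, distinct minimum sets are disjoint.

ASSUMPTION 2.

*a. There are finitely many minimum sets, and every connected component of every level set $\{x\in X: f(x)\le t\}$ contains one of them;*

*b. every minimum set $A$ has a neighbourhood in $X$ which $LS$ maps into $A$.*

Point b is Assumption 3 of [4]. In place of point a, that paper assumes finitely many stationary sets. It uses this hypothesis to join every point to a minimum set by a nonincreasing curve [4, Appendix B], a property which implies point a. We need no such curves, and we assume nothing about saddles or maxima.

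## 3. The algorithm

Let $\alpha_k,\beta_k>0$ be deterministic sequences. **We always assume that $\alpha_k\to0$ and $\beta_k\to0$.** Formulas such as (1) are only required for large $k$.

DEFINITION 2 ([4]). *A sequence $y_1,\dots,y_t$ is an $(r,s)$-sequence if, for every $i<t$,*
$$|y_{i+1}-y_i|\le r,\qquad f(y_{i+1})<\min_{j\le i}f(y_j)+s .$$

NM MLSL starts with $S^*=\emptyset$. Iteration $k$ has two phases.

**Sampling phase.** Draw $x_k$ from $\mu$, independently of the past, and let $C_k=\{x_1,\dots,x_k\}$.

**Selection phase.** Call a point *reachable* if it lies on an $(\alpha_k,\beta_k)$-sequence of distinct points of $C_k$ starting at $x_k$. Call it *marked* if $LS$ has been applied to it before, or if it is within distance $\alpha_k$ of $S^*$. If no reachable point is marked, apply $LS$ to the reachable point $y$ with the lowest value of $f$, breaking ties by index. If $LS(y)$ belongs to a minimum set, add it to $S^*$.

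This is the rule of [4], since every sequence can be prolonged until no further step is possible. The algorithm is never stopped.

Let $G_k$ be the graph on $C_k$ whose edges join points at distance at most $\alpha_k$. Suppose a search is started from $y$ at iteration $k$. We associate two sets with it:

- $\Gamma$, the connected component of $\{f\le f(y)\}$ containing $y$;
- $Q$, the component of $y$ in the subgraph of $G_k$ induced by the points with $f<f(y)+\beta_k$.

LEMMA 1. *No point of $Q$ is marked when the search is started, and $f\ge f(y)$ on $Q$.*

*Proof.* Erasing a loop from an $(r,s)$-sequence leaves an $(r,s)$-sequence, so repeated points may be allowed. Take a sequence from $x_k$ to $y$ and prolong it, one step at a time, along a path in $Q$. All reachable points have $f\ge f(y)$, so the running minimum remains $f(y)$ and every step is admissible. Hence all of $Q$ is reachable. □

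DEFINITION 3. *A search is redundant if, when it is started, its set $\Gamma$ already contains a point of $S^*$.*

If $LS$ never leaves $\Gamma$, then every search that returns to an already detected minimum set is redundant.

## 4. The theoretical properties

### 4.1. Detection of the minimum sets

The first lemma controls the boundary of $X$.

LEMMA 2. *There are $\theta\in(0,\pi/4]$ and $r_0,c>0$, depending only on $X$, with the following properties.*

1. *For every $x_0\in X$ there is a unit vector $e$ such that $x+tu\in X$ whenever $x\in X\cap B(x_0,r_0)$, $0\le t\le r_0$, and $u$ is a unit vector at angle at most $2\theta$ from $e$.*
2. *For $x\in X$ and $0<r\le\operatorname{diam}X$, the set $X\cap B(x,r)$ contains a ball of radius $cr$.*

*Proof.* See Appendix A. □

Let $T$ be the first iteration after which $S^*$ meets every minimum set. The next result is essentially [4, Theorem 1]. We include its short proof.

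PROPOSITION 1. *Under Assumption 2, $P[T>k]\le Ce^{-ck}$, and every search after iteration $T$ is redundant.*

*Proof.* Fix a minimum set $A$. Choose $\delta>0$ such that $A^{\delta}\cap X$ meets no other minimum set, is mapped into $A$ by $LS$, and has $f>f(A)$ outside $A$. Choose $g>0$ such that $f\ge f(A)+2g$ wherever $\delta/2\le\operatorname{dist}(\cdot,A)\le\delta$. The set
$$O=\{x\in X:\operatorname{dist}(x,A)<\delta/2,\ f(x)<f(A)+g\}$$
has positive measure.

For large $k$ we have $\alpha_k<\delta/2$ and $\beta_k<g$. If then $x_k\in O$, all reachable points lie within $\delta/2$ of $A$. If one of them is marked, $A$ has already been detected. Otherwise it is detected at this iteration. A union bound over $A$ gives the estimate. The last assertion follows from Assumption 2a. □

### 4.2. Redundant searches

The proof in [4] requires a sampled point in every ball of a chain of small balls. In fact a sequence is stopped only if a whole tube, of length comparable to $\alpha_k$, is empty. There are too many tubes for a direct union bound, so we use only those along the paths of one fixed tree.

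Fix integers $n<n'$ and numbers with $0<4\delta<\rho<r/2$. Put
$$\ell=r-2\rho,\qquad w=\rho-4\delta .$$
A *$\delta$-net* is a maximal subset of $X$ with mutual distances greater than $\delta$. It has $O(\delta^{-d})$ points, and every point of $X$ is within $\delta$ of it.

Take a $\delta$-net $V$. Join $v,v'\in V$ when $|v-v'|\le2\delta$, by an edge of weight $\max\{f(v),f(v')\}$. This graph is connected. Let $\mathcal T$ be a minimum spanning tree of it. The tree is deterministic, and we regard its paths as polygonal curves in $X$.

DEFINITION 4. *A candidate is a path $\pi$ of $\mathcal T$ whose ends are at distance at least $\ell$, and which lies within distance $\ell+2\delta$ of one of its ends. It is a gap if $\pi^w\cap C_n=\emptyset$.*

LEMMA 3. *Suppose that $\alpha_k\ge r$ and $\beta_k\ge L\rho$ for $n<k\le n'$. Then the number of redundant searches in these iterations is at most $2(r/\delta+2)$ times the number of gaps.*

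*Proof.* See Appendix B. □

THEOREM 1. *Let $\rho_k=\min\{\alpha_k,\beta_k/L\}$. There are $c,C,\sigma_1>0$, depending only on $X$, such that for large $k$*
$$P[\text{a redundant search is started at iteration }k]\le C\rho_k^{-2d}\exp\{-ck\alpha_k\rho_k^{d-1}\},\tag{3}$$
*and the right side is at most $k^{-2}$ if*
$$k\alpha_k\rho_k^{d-1}\ge\sigma_1\log k.\tag{4}$$
*If (4) holds for all large $k$, the expected number of redundant searches is finite. If Assumption 2 also holds, then $E[N]<\infty$.*

*Proof.* Apply Lemma 3 with $n=k-1$, $n'=k$, $r=\alpha_k$, $\rho=\rho_k/4$ and $\delta=\rho/8$. Then $\ell\ge\alpha_k/2$ and $w=\rho_k/8$.

A candidate is determined by its ends, so there are at most $C\rho_k^{-2d}$ candidates. Each contains points at distances $0,3w,6w,\dots$, up to $\ell$, from one end. The balls of radius $w$ about these points are disjoint. By Lemma 2, $\mu(\pi^w)\ge c\ell w^{d-1}$, and (3) follows by a union bound.

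For large $k$, (4) implies $\rho_k^{d-1}\ge1/k$, and hence $\rho_k^{-2d}\le k^4$. So (3) is at most $k^{-2}$ when $\sigma_1$ is large enough. The last assertion follows from Proposition 1. □

The bound on redundant searches holds for every Lipschitz function, including those with infinitely many local minima.

### 4.3. Small tolerances

Lower bounds come from a single V-shaped valley. Write $x=(u,z)\in\mathbb R\times\mathbb R^{d-1}$. Suppose that, near the origin, $X$ coincides with one of two sets:

- $\mathbb R^d$, in which case we put $\gamma=1$;
- $\mathbb R\times[0,\infty)^{d-1}$, in which case we put $\gamma=2^{1-d}$.

After a rigid motion, the first case applies to every $X$, and the second to every box. The function
$$f(u,z)=L|z|\tag{5}$$
is convex and has one minimum set. It satisfies Assumption 2 with any $LS$ that returns minimizers.

LEMMA 4. *Let $r_n,\bar\rho_n\to0$ be such that, for large $n$, $\alpha_k\le r_n$ and $\beta_k\le L\bar\rho_n$ for all $k>n$. Suppose that*
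$$\frac{\gamma\,\omega_{d-1}\,n\,r_n\bar\rho_n^{\,d-1}}{m(X)\log(1/r_n)}\longrightarrow\tau\in(0,1).$$
*Then, for the function (5) and any $LS$, $N=\infty$ with probability one.*

*Proof.* See Appendix C. □

For given $X$ and $L$, call the parameters *safe* if $E[N]<\infty$ for all $f$ and $LS$ satisfying Assumptions 1 and 2.

COROLLARY 1.

1. *Let $\alpha_k=k^{-\kappa}$ and $\beta_k=k^{-\kappa'}$, with $0<\kappa<1/d$ and $\kappa'>0$. These parameters are safe if and only if $\kappa'<(1-\kappa)/(d-1)$.*
2. *Let $\alpha_k$ be given by (1) and $\beta_k=bL\alpha_k$. The infimum of the safe values of σ lies between $c\max\{1,b^{1-d}\}$ and $C\max\{1,b^{1-d}\}$, where $c$ and $C$ depend only on $X$.*

*Proof.* Sufficiency follows in both cases from Theorem 1.

If $\kappa'\ge(1-\kappa)/(d-1)$, apply Lemma 4 with $\gamma=1$, $r_n=n^{-\kappa}$ and $\bar\rho_n^{\,d-1}=cn^{\kappa-1}\log n$, for a small $c$. This proves point 1.

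For point 2, take $\gamma=1$, $r_n=\alpha_n$ and $\bar\rho_n=b\alpha_n$. Lemma 4 shows that $\sigma<\omega_d/(d\,\omega_{d-1}b^{d-1})$ is not safe. Also $I_k\ge ck^{-\sigma}$, so $\sigma\le1$ is not safe by Theorem 3 below. □

For comparison, the bound of [4] requires $\kappa'<1/d$ in point 1. In point 2 it requires σ of order at least $b^{-d}$ as $b\to0$. Point 2 also shows that, with a fixed ratio $\beta_k/\alpha_k$, no value of σ is safe for all $L$.

On a box we can identify the constant.

THEOREM 2. *Let $X$ be a box, let $\alpha_k$ be given by (1), and let $\beta_k=bL\alpha_k$. Put*
$$\sigma_0(b)=\frac{2^{d-1}}{d}\cdot\frac{\omega_d}{\omega_{d-1}\,b^{d-1}} .$$

1. *If $\sigma<\sigma_0(b)$ and $f$ is $L$ times the distance from an edge of $X$, then $N=\infty$ with probability one.*
2. *If $b<1/2$ and $\sigma>\sigma_0(b)/(1-2b)$, the expected number of redundant searches is finite for every $L$-Lipschitz $f$. In particular, the parameters are safe.*

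*Proof.* Point 1 is Lemma 4 with $\gamma=2^{1-d}$, $r_n=\alpha_n$ and $\bar\rho_n=b\alpha_n$, for which $\tau=\sigma/\sigma_0(b)$.

For point 2, choose $\varepsilon\in(0,1/4)$ such that
$$\sigma':=\sigma\,\frac{\omega_{d-1}}{\omega_d}\,b^{d-1}(1-2b)\,\frac{(1-4\varepsilon)^{d-1}}{1+\varepsilon}>\frac{2^{d-1}}d .$$
Apply Lemma 3 with $n'=\lceil(1+\varepsilon)n\rceil$, $r=\alpha_{n'}$, $\rho=br$ and $\delta=\varepsilon\rho$. The ratio $r/\delta$ is constant. Every candidate $\pi$ has an end $v$ with $\pi^w\subseteq B(v,r)$, and each $v$ serves $O(1)$ candidates.

Consider the hyperplanes orthogonal to the segment joining the ends of $\pi$ and meeting that segment. Each of them meets $\pi$, so its intersection with $\pi^w$ contains a $(d-1)$-ball of radius $w$. Hence $m(\pi^w)\ge\omega_{d-1}w^{d-1}\ell$.

Suppose that exactly $i$ facets of $X$ are within distance $r$ of $v$. There are $O(r^{i-d})$ such points $v$, and for large $n$ these facets are mutually orthogonal. Fold $B(v,r)$ into $X$ by reflections in them. Folding does not increase the distance from any point of $X$, so it maps $\pi^w$ into $\pi^w\cap X$. It is an isometry on each of $2^i$ pieces. Therefore
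$$n\mu(\pi^w)\ge\frac{n\,2^{-i}\omega_{d-1}w^{d-1}\ell}{m(X)}=(2^{-i}\sigma'+o(1))\log n .$$
The expected number of gaps is thus at most
$$\sum_{i=0}^d n^{(d-i)/d-2^{-i}\sigma'+o(1)}.$$
Since $2^i(d-i)\le2^{d-1}$, this is $O(n^{-c})$. Consecutive blocks $(n,n']$ grow geometrically, so the sum over the blocks is finite. Safety follows from Proposition 1. □

### 4.4. The exact condition for large tolerances

From now on we assume that, for large $k$,
$$\alpha_k\ \text{is nonincreasing}\quad\text{and}\quad a_k:=k\alpha_k^d\ \text{is nondecreasing}.\tag{6}$$
In particular, $\alpha_n/2\le\alpha_k\le\alpha_n$ for $n\le k\le2n$. Put $\varphi_k(x)=\mu(B(x,\alpha_k))$. By Lemma 2, $c\alpha_k^d\le\varphi_k\le C\alpha_k^d$ on $X$.

THEOREM 3. *If (6) holds and $\sum I_k=\infty$, then $N=\infty$ with probability one, whatever $f$, $LS$ and $\beta_k$ are.*

*Proof.* Let $A_k$ be the event that $x_k$ is isolated in $G_k$, so that $P[A_k]=I_k$. Omitting finitely many initial indices, let
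$$U_n=\sum_{k\le n}1_{A_k},\qquad m_n=E[U_n]\to\infty .$$
For every $c>0$ we have
$$\sum_{k\le n}k^{-1}(a_k+a_k^2)e^{-ca_k}=o(m_n).\tag{7}$$
To see this, fix a small $c_0>0$. If $a_k\le c_0\log k$, then $I_k\ge k^{-1/2}$, while the summand is $O(1/k)$. The terms with $a_k>c_0\log k$ have a finite sum.

We show that $U_n/m_n\to1$ in probability. Fix a small $\varepsilon>0$. Let $j<k$ with $\alpha_k^d\le\varepsilon$, which excludes only finitely many pairs. Condition on $x_j=x$ and $x_k=y$. The probability of $A_j\cap A_k$ is at most
$$(1-\varphi_j(x))^{j-1}(1-\varphi_k(y))^{k-1-j}.$$
If $|x-y|>2\alpha_j$, the two balls are disjoint, and the last exponent can be replaced by $k-2$. Hence the cases in which $|x-y|>2\alpha_j$ or $j\alpha_k^d\le\varepsilon$ contribute at most $e^{C\varepsilon}I_jI_k$.

There remain the cases with $|x_j-x_k|\le2\alpha_j$ and $j\alpha_k^d>\varepsilon$.

- Let $k\le2j$. The points $x_k$ with $j<k\le2j$ for which $A_k$ occurs are more than $\alpha_j/2$ apart. Only $O(1)$ of them lie in $B(x_j,2\alpha_j)$, so these pairs contribute $O(m_n)$ in total.
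- Let $k>2j$. By (6), $\alpha_j^d\le(k/j)\alpha_k^d\le a_k^2/(\varepsilon k)$. The pair contributes at most $CI_j\alpha_j^de^{-ca_k}$. By (7), the total is $o(m_n^2)$.

Thus $\limsup E[U_n^2]/m_n^2\le e^{C\varepsilon}$ for every small $\varepsilon$. Chebyshev's inequality gives $U_n/m_n\to1$ in probability.

Now fix $j$, and let $S_j^*$ be the set $S^*$ after iteration $j$. It has at most $j$ points and is determined by $x_1,\dots,x_j$. Let $U_n'$ count the indices $k\in(2j,n]$ for which $A_k$ occurs and $\operatorname{dist}(x_k,S_j^*)\le\alpha_k$. By (7),
$$E[U_n']\le\sum_{2j<k\le n}Cj\alpha_k^de^{-ca_k}=o(m_n).$$
An isolated $x_k$ starts a search unless it is within $\alpha_k$ of $S^*$. So if no search is started after iteration $j$, then $U_n\le2j+U_n'$ for all $n$. This has probability zero, for every $j$. □

For the converse we need two lemmas. They concern a block of iterations $n<k\le2n$, where $n$ is a large power of $2$, $r=\alpha_n$, and
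$$c_1\log n\le nr^d\le C_1\log n\tag{8}$$
for fixed $c_1,C_1>0$. Given $M$, call a vertex of $G_k$ *large* if its component has Euclidean diameter at least $Mr$, and *small* otherwise.

LEMMA 5. *There are $M,M'\ge2$ and $c_2>0$, depending only on $X$ and $c_1$, such that the following hold for large $n$.*

1. *With probability at least $1-n^{-2}$, for every $k$ in the block:*
   - *every point of $X$ is within $2Mr$ of a large vertex;*
   - *for every connected set $Y\subseteq X$, any two large vertices in $Y^{2Mr}$ are joined by a path of $G_k$ contained in $Y^{(M'+2M)r}$.*
2. *For every $s\in X$ there is an event $W(s)$, determined by the points $x_i$ with $n/2<i\le n$, such that $P[W(s)]\le Cn^{-c_2}$ uniformly in $s$. Outside $W(s)$, the point $s$ is within $\alpha_k$ of a large vertex of $G_k$ for every $k$ in the block.*

*Proof.* See Appendix D. □

LEMMA 6. *Fix $M$. For large $n$, uniformly over $k$ in the block:*

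1. *$P[x_k\text{ is small in }G_k]\le CI_k$.*
2. *Fix $\eta>0$ and suppose that $I_k=O(n^{-1}\log n)$. Then, with probability at least $1-n^{-3}$, every set of small vertices of $G_k$ with mutual distances greater than $r/2$ has at most $n^\eta$ elements.*

*Proof.* See Appendix E. □

We can now prove the main theorem.

THEOREM 4. *There is a constant $b_0$, depending only on $X$, with the following property. Let Assumptions 1 and 2 and condition (6) hold, let $\alpha_k,\beta_k\to0$, and let $\beta_k\ge b_0L\alpha_k$ for large $k$. Then NM MLSL detects every minimum set with probability one, and*
$$E[N]<\infty\iff P[N<\infty]>0\iff\sum_kI_k<\infty .$$

*Proof.* By Proposition 1 and Theorem 3, it suffices to show that $\sum I_k<\infty$ implies $E[N]<\infty$.

*Step 1: reduction to (8).* For $j\ge k$, monotonicity gives
$$I_j\ge\int(1-\varphi_k)^{j-1}d\mu.\tag{9}$$
Summing over $k\le j\le2k$ shows that $ke^{-Ca_k}\to0$, with $C=C(X)$. Hence $a_k\ge c_1\log k$ for large $k$, where $c_1$ depends only on $X$. Take $M,M',c_2$ from Lemma 5 and put
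$$b_0=2(M'+5M).$$

Divide the iterations into blocks $(n,2n]$, with $n$ a power of $2$. If $a_n\ge\sigma_1\log2n$, then (4) holds throughout the block, so the block contains at most $1/n$ redundant searches on average. Since $E[T]<\infty$, all these blocks together contribute a finite amount to $E[N]$.

The other blocks satisfy (8). Fix one of them, with $n$ large. For $k$ in it, (9) gives $I_j\ge cI_k$ whenever $k\le j\le k+k/\log k$. Since $\sum I_j<\infty$, it follows that $I_k=O(n^{-1}\log n)$. Also
$$\beta_k>(M'+4M)Lr.\tag{10}$$

*Step 2: small vertices and exceptional events.* By Lemma 6, the iterations in which $x_k$ is small contribute at most $C\sum_{n<k\le2n}I_k$ to $E[N]$.

Put $\eta=c_2/2$. Let $\Omega$ be the event that $T\le n/2$, that point 1 of Lemma 5 holds, and that point 2 of Lemma 6 holds for every $k$ in the block. Its complement has probability at most $3n^{-2}$, and so contributes at most $3/n$ searches on average. We now work on $\Omega$.

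*Step 3: large vertices.* Suppose that $x_k$ is large and a search is started from $y$. Then $y$ lies in the same component of $G_k$, so it is large. For each minimum set $A$, let $s_A$ be the first point of $A$ that entered $S^*$. The set $\Gamma$ of the search contains some minimum set $A$, and we assign the search to one such $A$.

By Lemma 5 with $Y=\Gamma$ and by (10), every large vertex within $2Mr$ of $s_A$ belongs to $Q$. At least one such vertex exists. Lemma 1 now has two consequences. First, $W(s_A)$ occurs, since otherwise $Q$ would contain a marked point. Second,
$$f(s_A)\le f(y)\le f(s_A)+2MLr.\tag{11}$$

Consider an earlier search of the block that is also assigned to $A$. Let $y'$ be its starting point and $\Gamma'$ its level component. The set $Y=\Gamma\cup\Gamma'$ is connected, because both parts contain $s_A$. By (11), applied to both searches, $f\le f(y)+2MLr$ on $Y$.

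If $y'$ were large in $G_k$, Lemma 5 and (10) would give $y'\in Q$. This is impossible, since $y'$ is marked. So $y'$ is small in $G_k$. In particular it is not adjacent to $y$, and $|y-y'|>r/2$.

Thus the starting points assigned to $A$ are more than $r/2$ apart, and at the time of the last of these searches all the earlier starting points are small. By the definition of $\Omega$, at most $1+n^\eta$ searches are assigned to $A$, and none is assigned unless $W(s_A)$ occurs.

*Step 4: summation.* The event $\{T\le n/2\}$, and on it the point $s_A$, are determined by $x_1,\dots,x_{n/2}$. By independence,
$$P[T\le n/2,\ W(s_A)]\le Cn^{-c_2}.$$
The expected number of searches in the block is therefore at most
$$C\sum_{n<k\le2n}I_k+\frac3n+Cn^{-c_2/2}.$$
This is summable over the powers of $2$. □

COROLLARY 2. *Let $\alpha_k$ be given by (1), and let the hypotheses of Theorem 4 hold. Then $E[N]<\infty$ exactly in the following ranges, and outside them $N=\infty$ with probability one.*

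| Region $X$ | Range of σ |
|---|---|
| convex body with $C^2$ boundary | $\sigma>2-2/d$ |
| box, $d=2$ or $3$ | $\sigma>2^{d-1}/d$ |
| box, $d\ge4$ | $\sigma\ge2^{d-1}/d$ |

*Proof.* Write $\alpha=\alpha_k$. Since $k\varphi_k^2\to0$ uniformly, $I_k\asymp\int e^{-k\varphi_k}d\mu$.

In a box, suppose that exactly $i$ facets are at distances $t_1,\dots,t_i<\alpha$ from $x$. The set $B(x,\alpha)\cap X$ contains the sector of $B(x,\alpha)$ pointing away from these facets. The rest of it lies in $i$ slabs of widths $t_1,\dots,t_i$, and it fills a volume at least $ct_j\alpha^{d-1}$ of the $j$-th slab. So
$$m(B(x,\alpha)\cap X)=2^{-i}\omega_d\alpha^d+\Theta\bigl(\alpha^{d-1}(t_1+\dots+t_i)\bigr).$$
Integrating over $t_1,\dots,t_i$ gives
$$I_k\asymp\sum_{i=0}^d(k\alpha^{d-1})^{-i}k^{-\sigma2^{-i}}\asymp\sum_{i=0}^dk^{-\sigma2^{-i}-i/d}(\log k)^{-i(d-1)/d}.\tag{12}$$
The $i$-th term is summable in $k$ exactly when $\sigma>2^i(d-i)/d$, or when equality holds and $i(d-1)>d$. The maximum of $2^i(d-i)$ is $2^{d-1}$, attained only at $i=d-2$ and $i=d-1$. Finally, $(d-2)(d-1)>d$ exactly when $d\ge4$.

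For a $C^2$ boundary, a point at distance $t<\alpha$ from the boundary has
$$m(B(x,\alpha)\cap X)=\tfrac12\omega_d\alpha^d+\Theta(t\alpha^{d-1})+O(\alpha^{d+1}).$$
Since $k\alpha^{d+1}\to0$, (12) holds with only the terms $i=0$ and $i=1$. □

## 5. Conclusion

For Lipschitz objectives satisfying Assumption 2, in dimension at least two, NM MLSL has two regimes.

When the tolerance is large compared with $L\alpha_k$ and (6) holds, finiteness of the number of searches is decided by the points that are isolated on arrival. The objective plays no role, and the series $\sum I_k$ gives an exact test on every convex body.

When the tolerance is small, the worst case is governed by empty stretches of narrow valleys. The relevant volume is then $\alpha_k(\beta_k/L)^{d-1}$.

We have not tried to optimize $b_0$. For a fixed ratio $b<b_0$, the worst-case critical σ has been determined only up to a constant factor. On a box this factor tends to one as $b\to0$.

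## Appendix A. Proof of Lemma 2

Let $B(o,4R)\subseteq X$. Take $r_0=R$ and $\theta=\min\{\pi/4,R/\operatorname{diam}X\}$.

If $|x_0-o|\le2R$, any $e$ works. Otherwise put $\lambda=|o-x_0|$ and $e=(o-x_0)/\lambda$. Then
$$|x+\lambda u-o|\le R+2\theta\lambda\le3R,$$
so $x+\lambda u\in X$. Since $\lambda>r_0$, point 1 follows by convexity.

For point 2, apply to $B(o,4R)$ the homothety with centre $x$ and ratio $r/\operatorname{diam}X$.

## Appendix B. Proof of Lemma 3

For $x\in X$, let $v(x)$ be a nearest point of $V$. We first note a property of the tree.

(∗) *If $x$ and $x'$ lie in the same component of $\{f\le t\}$, then $f\le t+L\delta$ at every vertex of the path of $\mathcal T$ from $v(x)$ to $v(x')$.*

Indeed, the closed balls $B(v,\delta)$, $v\in V$, that meet this component cover it. Their centres therefore induce a connected subgraph, on which $f\le t+L\delta$. In a minimum spanning tree, the path between two vertices minimizes the largest edge weight among all paths joining them. This gives (∗).

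Now consider a search started from $y$ at an iteration $k\in(n,n']$, and put $t=f(y)$.

**Claim.** *Let $\pi$ be a path of $\mathcal T$ starting at $v(y)$, with $f\le t+2L\delta$ at its vertices. If $\pi$ contains no gap, then all its vertices are at distance less than $r-\rho$ from $Q$.*

Suppose not. Let $v''$ be the first vertex with $\operatorname{dist}(v'',Q)\ge r-\rho$. Let $v'$ be the last vertex before it with $\operatorname{dist}(v',Q)\le\rho$. Such a vertex exists because $\operatorname{dist}(v(y),Q)\le\delta$. Then $|v'-v''|\ge\ell$, and every vertex $v$ of the subpath from $v'$ to $v''$ satisfies
$$\rho-2\delta<\operatorname{dist}(v,Q)<r-\rho+2\delta .$$
Suppose that some $p\in C_n$ is within $w$ of this subpath. Then it is within $\rho-3\delta$ of one of its vertices. Hence
$$0<\operatorname{dist}(p,Q)<r\le\alpha_k,\qquad f(p)\le t+L(\rho-\delta)<t+\beta_k .$$
This contradicts the definition of $Q$. So no such $p$ exists. Stopping the subpath at its first vertex at distance at least $\ell$ from $v'$, we obtain a gap. This proves the claim.

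Let the search be redundant, and take $s\in S^*\cap\Gamma$. By Lemma 1, $\operatorname{dist}(v(s),Q)>r-\delta$. By (∗) and the claim, the path from $v(y)$ to $v(s)$ contains a gap. Assign the search to the first vertex $z$ of this path that is an end of some gap of $\mathcal T$.

The path from $v(y)$ to $z$ contains only one vertex that is an end of a gap, so it contains no gap. By the claim, $\operatorname{dist}(z,Q)<r$. Together with (∗) and Lemma 1, this gives
$$f(z)-L\delta\le t\le f(z)+Lr.\tag{13}$$

Suppose that an earlier search in $(n,n']$, started from $y'$, is assigned to the same $z$, and that $|f(y')-t|\le L\delta$. The path from $v(y)$ to $v(y')$ lies in the union of the paths from these two vertices to $z$. It therefore contains no gap, and $f\le t+2L\delta$ at its vertices. By the claim, $\operatorname{dist}(y',Q)<r$. As $f(y')<t+\beta_k$, we get $y'\in Q$. This contradicts Lemma 1, because $y'$ is marked.

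So the starting values of the searches assigned to $z$ differ pairwise by more than $L\delta$. By (13), there are at most $r/\delta+2$ such searches. Each gap has two ends, and the lemma follows.

## Appendix C. Proof of Lemma 4

Write $r=r_n$ and $\rho=\bar\rho_n$. Fix $\lambda>1$ with $\lambda^{d+1}\tau<1$, and put $n'=\lceil\lambda n\rceil$. Let $J=\lfloor c/r\rfloor$, with $c$ small. For $1\le i\le J$ put $u_i=2i\lambda r$ and
$$D_i=\{(u,z)\in X:\ u_i\le u\le u_i+\lambda r,\ |z|\le\lambda\rho\},$$
$$D_i'=\{(u,z)\in D_i:\ u>u_i+r,\ |z|\le(\lambda-1)\rho\}.$$
The sets $D_i$ are disjoint. For large $n$,
$$p:=\mu(D_i)=\frac{\gamma\,\omega_{d-1}\lambda^dr\rho^{d-1}}{m(X)},\qquad\mu(D_i')=c'p,$$
with $c'>0$ constant. Note that $p\to0$ and $np\to\infty$.

Let $F_i$ be the event that exactly one point of $C_{n'}$ lies in $D_i$, that this point lies in $D_i'$, and that its index exceeds $n$. Then
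$$P[F_i]=(n'-n)c'p(1-p)^{n'-1}\ge r^{\lambda^{d+1}\tau+o(1)},$$
so $J\,P[F_i]\to\infty$. For $i\ne j$,
$$P[F_i\cap F_j]\le\bigl((n'-n)c'p\bigr)^2(1-2p)^{n'-2}\le(1-p)^{-2}P[F_i]^2 .$$
By Chebyshev's inequality, the number $Z_n$ of events $F_i$ that occur tends to infinity in probability.

Remove from $\mathbb R^d$ the slab $\{u_j\le u\le u_j+r\}$ for every $j$ such that $F_j$ occurs. Call the remaining components *cells*. Suppose that $F_i$ occurs, and let $x_k$ be the point in $D_i'$. Every point reachable at iteration $k$ has $f<f(x_k)+\beta_k$, and hence $|z|<\lambda\rho$. So no reachable point lies in a removed slab. A step of length at most $r$ cannot jump over such a slab. All reachable points therefore lie in the cell of $x_k$.

At the end of iteration $k$, this cell either contains the starting point of a search or is within distance $r$ of $S^*$. Different indices $i$ give different cells. A point of $S^*$ is within distance $r$ of at most three cells, and $|S^*|\le N$. Thus $Z_n\le4N$ for all large $n$, and $N=\infty$ with probability one.

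## Appendix D. Proof of Lemma 5

Let $V$ be an $(r/20)$-net. Call $v\in V$ *void* if $B(v,r/20)$ contains no $x_i$ with $n/2<i\le n$. The balls $B(v,r/40)$ are disjoint. By Lemma 2 and (8), any $h$ given points of $V$ are all void with probability at most $n^{-c_2h}$, where $c_2=c_2(X,c_1)>0$. Fix an integer $h\ge4/c_2$.

Call a polygonal curve in $X$ *clear* if no void point is within distance $r$ of it. Every point of a clear curve is within $r/10$ of $C_n$. Since the curve is connected and $\alpha_k\ge r/2$, the points of $C_k$ within $r/10$ of it induce a connected subgraph of $G_k$.

By Lemma 2 there is $C_2=C_2(X)\ge6$ such that, for fixed $M$ and large $n$, each set $X\cap B(x,C_2Mr)$ with $x\in X$ contains a ball $B_x$ of radius $4Mr$.

For fixed $M$, there are $O(|V|)=O(n)$ sets of $h$ points of $V$ that fit in a ball of radius $2C_2Mr$. So, with probability at least $1-n^{-2}$, every ball of this radius contains fewer than $h$ void points. We prove point 1 on this event.

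Take $M\ge32h$, and call a point *free* if it is at distance at least $Mr/(16h)$ from every void point. We use two observations.

(a) *A polygonal curve in $X\cap B(x,6Mr)$ with edges of length at most $r$, and with ends at distance at least $Mr/2$, has a free vertex.*

Along the curve, the distance from one end takes every value in $[0,Mr/2]$. The points of the curve within $Mr/(8h)$ of a void point account for a set of values of measure at most $Mr/4$. So some point of the curve is farther than $Mr/(8h)$ from all void points. A vertex within distance $r$ of it is free.

(b) *If $M$ is large enough and $p\in X\cap B(x,6Mr)$ is free, then the segment $[p,y]$ is clear for all $y\in B_x$ outside a set of volume less than $m(B_x)/3$.*

The exceptional points lie in fewer than $h$ cones with apex $p$ and half-angle at most $\arcsin(16h/M)$. They are within $2C_2Mr$ of $p$. They therefore fill a fraction at most $Ch(h/M)^{d-1}$ of $B_x$, with $C=C(X)$. Since $d\ge2$, we can fix $M$, depending only on $X$ and $h$, so that this fraction is less than $1/3$. Put $M'=4C_2M$.

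Let $x\in X$. Apply (a) to a subdivided segment of length $Mr/2$ in $X$ starting at $x$. This gives a free point $p$ with $|p-x|\le Mr/2$. The ball $B(p,2Mr)$ covers at most a quarter of $B_x$. By (b), there is a clear segment from $p$ of length greater than $2Mr$. A sampled point within $r/10$ of $p$ is then large, and it is within $2Mr$ of $x$. This proves the first assertion.

Next let $q_1,q_2$ be large vertices with $|q_1-q_2|\le5Mr$. From $q_i$, follow a path of $G_k$ until it first reaches distance at least $Mr/2$ from $q_i$. By (a) with $x=q_1$, this path has a free vertex $p_i$. By (b), there is $y\in B_{q_1}$ such that both $[p_1,y]$ and $[p_2,y]$ are clear. So $q_1$ and $q_2$ are joined by a path of $G_k$ inside $B(q_1,M'r)$.

Now let $Y$ be connected and let two large vertices in $Y^{2Mr}$ be given. We may replace $Y$ by its closure. Join the points of $Y$ nearest to the two vertices by a finite chain in $Y$ with steps at most $Mr$. Choose a large vertex within $2Mr$ of each point of the chain, using the given vertices at the ends. Consecutive choices are at most $5Mr$ apart, so the preceding paragraph joins them inside $Y^{(M'+2M)r}$. This proves point 1.

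For point 2, let $W(s)$ be the event that $B(s,3Mr)$ contains a void point. Its probability is at most $Cn^{-c_2}$. Outside it, a segment in $X$ of length $2Mr$ starting at $s$ is clear. So there is a large vertex within $r/10$ of $s$.

## Appendix E. Proof of Lemma 6

We first compare the empty region around a component with the empty region around an isolated vertex. Estimates of this kind for smooth bodies and polytopes are used in [7–9].

LEMMA 7. *Let $K\subseteq X$ be nonempty and compact, with $\operatorname{diam}K\le r_0$, and let $0<\alpha\le r_0$. There is $x\in K$ such that, with $c=c(X)$,*
$$\mu(B(z,\alpha)\setminus B(x,\alpha))\ge c|z-x|\alpha^{d-1}\qquad\text{for all }z\in K\cap B(x,\alpha),\tag{14}$$
$$\mu(K^\alpha\setminus K)\ge\mu(B(x,\alpha))+c\min\{\operatorname{diam}K,\alpha\}^d.\tag{15}$$

*Proof.* Take $e$ from Lemma 2 for some $x_0\in K$, and let $x$ minimize $e\cdot x$ over $K$. For $z\in K\setminus\{x\}$, the angle between $z-x$ and $e$ is at most $\pi/2$. Rotate $e$ through the angle θ towards $z-x$, using any plane if they are parallel. Since $\theta\le\pi/4$, the resulting unit vector $u_z$ satisfies
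$$u_z\cdot e=\cos\theta,\qquad u_z\cdot(z-x)\ge|z-x|\sin\theta .$$

For (14), put $g=\frac12|z-x|\sin\theta$. Consider the points $z+tu$, where $u$ is a unit vector with $|u-u_z|\le\frac12\sin\theta$ and $\alpha-g<t\le\alpha$. By Lemma 2 they lie in $X\cap B(z,\alpha)$. They lie outside $B(x,\alpha)$, because $u\cdot(z+tu-x)\ge g+t>\alpha$. They fill a volume at least $cg\alpha^{d-1}$.

For (15), put $B=B(x,\alpha)$ and $K_1=K+[0,\alpha]e$, so that $K_1\subseteq X\cap K^\alpha$. Consider a line parallel to $e$ that meets $K$. Measure height on it by $e\cdot(p-x)$, and let $t\ge0$ be the greatest height of a point of $K$ on it. On this line, $K\cap B$ has length at most $\min\{t,\alpha\}$. The set $K_1\setminus(K\cup B)$ contains the heights in $(\max\{t,\alpha\},t+\alpha]$, an interval of length $\min\{t,\alpha\}$. By Fubini's theorem,
$$\mu\bigl((B\cup K_1)\setminus K\bigr)\ge\mu(B).$$

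If $\operatorname{diam}K>0$, take $z_0\in K$ with $|z_0-x|\ge\frac12\operatorname{diam}K$. Put $u=u_{z_0}$, let $z$ maximize $u\cdot z$ over $K$, and set
$$g=\min\{\tfrac12\sin\theta\,\operatorname{diam}K,\ (1-\cos\theta)\alpha\}.$$
The cap $\{p\in B(z,\alpha):u\cdot(p-z)>\alpha-g\}$ has the following properties.

- It lies in $X\cap K^\alpha$, because $p-z$ is at angle less than θ from $u$.
- It misses $B$, because $u\cdot(z-x)\ge g$.
- It misses $K_1$, on which $u\cdot(p-z)\le\alpha\cos\theta\le\alpha-g$.

The cap contains an open ball of diameter $g$, and (15) follows. □

We turn to Lemma 6. Write $\alpha=\alpha_k$ and $\varphi=\varphi_k$. The function $\varphi$ is Lipschitz with constant $C\alpha^{d-1}$. By (8), $k\varphi^2\to0$ uniformly, so $\int e^{-k\varphi}d\mu\le CI_k$.

*Discretization.* Fix $\varepsilon\in(0,1/4]$. Partition $\mathbb R^d$ into cubes of diameter $\varepsilon\alpha$, and let $V$ be an $\varepsilon\alpha$-net. Let $K$ be a component of $G_k$ consisting of small vertices. Let $H$ be the union of the cubes that are contained in $K^\alpha$ and miss $K$. Then $H\cap C_k=\emptyset$.

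Put $K'=K^{\varepsilon\alpha}\cap X$. The set $H$ contains every point of $X$ in $(K')^{(1-2\varepsilon)\alpha}\setminus K'$. Apply (15) to $K'$ with radius $(1-2\varepsilon)\alpha$, and let $v\in V$ be nearest to the resulting point $x$. We obtain
$$K\cup H\subseteq B(v,(M+2)r),\qquad\mu(H)\ge\varphi(v)-C_3\varepsilon\alpha^d+c_3\min\{\operatorname{diam}K,\alpha\}^d,\tag{16}$$
where $c_3$ and $C_3$ depend only on $X$.

For each $v$, the number of unions of cubes inside $B(v,(M+2)r)$ is bounded in terms of $d$, $\varepsilon$ and $M$. Enlarge $C_3$ so that $\varphi\le\varphi(v)+C_3\varepsilon\alpha^d$ on $B(v,\varepsilon\alpha/2)$. These balls are disjoint, and integrating over them gives
$$\sum_{v\in V}\alpha^d\exp\{-k(\varphi(v)+C_3\varepsilon\alpha^d)\}\le C_\varepsilon I_k.\tag{17}$$

*Proof of point 1.* Let $K$ be the component of $x_k$, and let $\varepsilon_0\in(0,1)$ be a small constant. The case $K=\{x_k\}$ has probability $I_k$.

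Suppose that $0<\operatorname{diam}K<\varepsilon_0\alpha$. Take $x\in K$ from Lemma 7, let $z$ be a point of $K$ farthest from $x$, and put $t=|z-x|$. The set
$$\bigl(B(x,\alpha)\cup B(z,\alpha)\bigr)\setminus B(x,t)$$
contains no sampled point. By (14), its measure is at least $\varphi(x)+ct\alpha^{d-1}-Ct^d$. Since $d\ge2$, we can fix $\varepsilon_0$ so that this is at least $\varphi(x)+c't\alpha^{d-1}$.

The point $x_k$ is either one of $x$ and $z$, or a third point of $B(x,t)$. We sum over the indices of $x$ and $z$, and integrate over the positions for which the measure bound holds. The probability of this case is at most
$$C\iint(k+k^2t^d)\,e^{-(k-3)(\varphi(x)+c't\alpha^{d-1})}\,d\mu(z)\,d\mu(x)\le CI_k\bigl(a_k^{1-d}+a_k^{2-2d}\bigr)\le CI_k .$$

Finally, suppose that $\varepsilon_0\alpha\le\operatorname{diam}K<Mr$. Choose ε with $2C_3\varepsilon\le c_3\varepsilon_0^d$. Then (16) gives $\mu(H)\ge\varphi(v)+C_3\varepsilon\alpha^d$. For a fixed pair $(v,H)$, the probability that $x_k\in B(v,(M+2)r)$ and $C_{k-1}\cap H=\emptyset$ is at most $C\alpha^de^{-k\mu(H)}$. By (17), the sum over these pairs is at most $CI_k$.

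*Proof of point 2.* Call $(v,H)$ *admissible* if $H$ is a union of cubes inside $B(v,(M+2)r)$ and $\mu(H)\ge\varphi(v)-C_3\varepsilon\alpha^d$. By (17), (8) and the hypothesis on $I_k$,
$$\sum_{(v,H)\text{ admissible}}e^{-k\mu(H)}\le C_\varepsilon\,\alpha^{-d}I_k\,e^{2C_3\varepsilon k\alpha^d}\le n^{\eta/2},$$
provided that ε is small enough in terms of η and $n$ is large.

Suppose there are more than $n^\eta$ small vertices with mutual distances greater than $r/2$. By a packing argument, $j=\lceil cn^\eta\rceil$ of them have mutual distances greater than $4(M+2)r$. By (16), they give $j$ admissible pairs whose sets $H$ are disjoint and miss $C_k$.

Given disjoint sets $H_1,\dots,H_j$ all miss $C_k$ with probability at most $\prod_ie^{-k\mu(H_i)}$. The probability in question is therefore at most
$$\frac{n^{j\eta/2}}{j!}\le\Bigl(\frac{e\,n^{\eta/2}}{j}\Bigr)^j\le n^{-3}$$
for large $n$.
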